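# A short convergence proof for two partition-based global optimization algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the convergence results of Liuzzi, Lucidi and Piccialli for the minimization of a Lipschitz function over a hyperrectangle. As in their work, each subdivision reduces the diagonal by a factor bounded away from 0 and 1. First we observe that the diagonals of the selected hyperintervals tend to zero under any selection rule. Then we reduce each convergence result to one inequality about a single iteration. For the strategy that knows the optimal value $f^*$ and works with $(f-f^*)^p$, every strictly nested sequence shrinks to a global minimizer, provided that $p>1$, or that $p=1$ and $f$ is differentiable at some interior global minimizer. For the strategy that estimates $f^*$, convergence is everywhere dense.

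**Keywords** Global optimization · Partition-based algorithm · Convergence analysis

## 1 Introduction

Our subject is the problem

$$f^*=\min_{x\in\mathcal D} f(x),\qquad \mathcal D=\{x\in\mathbb R^n: l\le x\le u\},\quad l\ne u, \tag{1}$$

where, in the Euclidean norm and for an unknown constant $L>0$,

$$|f(x)-f(y)|\le L\|x-y\|\qquad\text{for all }x,y\in\mathcal D.$$

A large family of methods for Problem (1) works by refining a partition of $\mathcal D$; general convergence theories can be found in [4,8,9]. The DIRECT algorithm [5] and later methods such as [3,10] subdivide a largest hyperinterval at every iteration, and their convergence proofs rest on this fact. Selection rules that use the optimal value, or an estimate of it, are studied for interval methods in [1].

In [6], Liuzzi, Lucidi and Piccialli introduced two strategies that must select a largest hyperinterval only when no hyperinterval has a negative score. When $f^*$ is known and $f$ is smooth, they obtain convergence to global minimizers alone, however poor the estimate of the Lipschitz constant [6, Proposition 7]. When $f^*$ is estimated, they obtain everywhere dense convergence [6, Proposition 8]. Their proofs, the only ones we know of, pass through a characterization of strictly nested sequences and a general density theorem. For the proof of the latter they refer to [9] and to a technical report.

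We prove both results without this theory. The idea is to measure each iteration by the largest *selected* diagonal, which tends to zero whatever the selection rule. It then suffices to bound the quantity of interest in terms of that diagonal at one fixed iteration. The first result is obtained under weaker smoothness assumptions than in [6], and the second under no additional ones.

The count that makes the selected diagonals vanish is not new. Counting cells by depth is central to the analysis of Munos [7], related finiteness arguments occur in [5] and [6, Corollary 1], and the shrinking of the selected boxes is a standard step in interval methods [2]. The observation that a small hyperinterval containing a minimizer has a negative score is taken from [6]. Our contribution is the direct passage from these facts to the two results, through inequalities (4) and (7) below.

Sect. 2 sets up the algorithm and carries out the count. Sect. 3 treats the two strategies. Sect. 4 tests the assumptions on two examples and compares the proofs.

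## 2 The partitioning scheme

Let $X^*$ be the set of global minimizers of Problem (1). At iteration $k$ the domain is partitioned into closed hyperintervals $\mathcal D^i$, $i\in I_k$. We write $d^i$ for the length of the diagonal of $\mathcal D^i$, which is its diameter. Each hyperinterval has a representative point $x_k^i\in\mathcal D^i$, which may be chosen in any way. The scheme of [6] can be stated as follows.

**Algorithm PBA**

**Step 0:** Start from $\mathcal D^0=\mathcal D$, $I_0=\{0\}$, $k=0$.

**Step 1:** Select a nonempty set $I_k^*\subseteq I_k$.

**Step 2:** Partition each $\mathcal D^i$, $i\in I_k^*$, into finitely many hyperintervals, called its *children*, and give them new indices.

**Step 3:** Form $I_{k+1}$ from $I_k$ by replacing each selected index with those of its children. Increase $k$ by one and return to Step 1.

A sequence $\{\mathcal D^{i_k}\}$ with $i_k\in I_k$ is *nested* if each term is either the preceding term or one of its children. It is *strictly nested* if the second case occurs infinitely often, that is, if $i_k\in I_k^*$ for infinitely many $k$. We put

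$$d_k^{\max}=\max_{i\in I_k}d^i,\qquad \delta_k=\max_{i\in I_k^*}d^i .$$

### 2.1 Requirement on the subdivision

We make the same assumption on Step 2 as [6].

**Property 1** *There are constants $0<\rho_1<\rho_2<1$ such that $\rho_1d^i\le d^j\le\rho_2d^i$ whenever $\mathcal D^j$ is a child of $\mathcal D^i$.*

The lower bound will serve only to ensure that every diagonal is positive.

**Proposition 1** *If Property 1 holds, then $\delta_k\to0$, however the sets $I_k^*$ are selected.*

*Proof* Fix $r>0$. For each $h$, the algorithm generates finitely many hyperintervals that descend from $\mathcal D$ through exactly $h$ subdivisions, and their diagonals are at most $\rho_2^hd^0$. So it generates only finitely many hyperintervals with diagonal greater than $r$. Each is selected at most once, and therefore $\delta_k>r$ for only finitely many $k$. □

### 2.2 Requirement on the selection

Both strategies assign a real score $R_k^i$ to every $i\in I_k$ and obey the following rule at every iteration.

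**Choice 1**

(a) *If some score is negative, then $R_k^i<0$ for every $i\in I_k^*$.*

(b) *If no score is negative, then a largest hyperinterval is among those selected, that is, $\delta_k=d_k^{\max}$.*

This is exactly the rule in Step 1 of Algorithm PBE of [6]. It also includes Choice 3 of [6], which in case (a) selects the hyperintervals of least score.

## 3 Convergence of the two strategies

Throughout this section $\tilde L>0$ is an arbitrary constant, unrelated to $L$.

### 3.1 Selection when the optimal value is known

Given $p\ge1$, the scores are

$$R_k^i=\theta(x_k^i)-\tilde Ld^i,\qquad\text{where }\ \theta(x)=(f(x)-f^*)^p. \tag{2}$$

We use the following condition on a point $x^*\in X^*$.

**Assumption A** *Either $p>1$, or else $p=1$, $l<x^*<u$ and $f$ is differentiable at $x^*$.*

In [6], $f$ is continuously differentiable, and $p=1$ is allowed only if all global minimizers are interior. Assumption A then holds at every minimizer. We shall need it at just one.

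**Proposition 2** *Let Property 1 hold and let $x^*\in X^*$ satisfy Assumption A. Then there is $r>0$ such that, for all $k$ and $i\in I_k$,*

$$x^*\in\mathcal D^i\ \text{ and }\ d^i\le r\quad\Longrightarrow\quad\theta(x_k^i)<\tfrac12\tilde Ld^i. \tag{3}$$

*Proof* We have $\theta(x)=o(\|x-x^*\|)$ as $x\to x^*$. For $p>1$ this follows from $\theta(x)\le L^p\|x-x^*\|^p$, and for $p=1$ from $\nabla f(x^*)=0$. Since $d^i>0$, and $\|x_k^i-x^*\|\le d^i$ when $x^*\in\mathcal D^i$, we obtain (3). □

We can now prove the main result, which contains [6, Proposition 7].

**Proposition 3** *Let Property 1 hold, let some $x^*\in X^*$ satisfy Assumption A, and let Choice 1 be used with the scores (2). Then every strictly nested sequence $\{\mathcal D^{i_k}\}$ satisfies*

$$\bigcap_{k=0}^\infty\mathcal D^{i_k}=\{\bar x\}\qquad\text{for some }\bar x\in X^*.$$

*Proof* Take $r$ as in (3) and consider any iteration with $\delta_k\le r$. Case (b) cannot occur: it would give $d_k^{\max}\le r$, and then a hyperinterval containing $x^*$ would have a negative score by (3). So case (a) occurs, and $\theta(x_k^i)<\tilde L\delta_k$ for every $i\in I_k^*$. By the Lipschitz condition,

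$$f(x)-f^*\le(\tilde L\delta_k)^{1/p}+L\delta_k\qquad\text{for all }x\in\mathcal D^i,\ i\in I_k^*. \tag{4}$$

The terms of a strictly nested sequence are compact and decreasing, so they have a common point $\bar x$. Let $k\to\infty$ through the iterations with $i_k\in I_k^*$. By Proposition 1, $d^{i_k}\le\delta_k\to0$. Hence $\bar x$ is the only common point, and (4) gives $f(\bar x)=f^*$. □

Inequality (4) holds for all large $k$, so the proof also shows that $f$ tends to $f^*$ uniformly on the selected hyperintervals.

### 3.2 Selection when the optimal value is estimated

Given $\epsilon_0>0$ and $\tau\in(0,1)$, Algorithm PBE of [6] is Algorithm PBA with Choice 1 and the scores

$$R_k^i=f(x_k^i)-\tilde f_k+\epsilon_k-\tilde Ld^i,\qquad\text{where }\ \tilde f_k=\min_{j\in I_k}f(x_k^j) \tag{5}$$

and $\epsilon_{k+1}=\min\{\epsilon_k,\tau(d_{k+1}^{\max})^2\}$. Since $d_k^{\max}$ is nonincreasing,

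$$\epsilon_k=\min\{\epsilon_0,\ \tau(d_k^{\max})^2\}\qquad\text{for }k\ge1. \tag{6}$$

The next statement contains [6, Proposition 8]. Its proof uses no property of $f$.

**Proposition 4** *If Property 1 holds, then $d_k^{\max}\to0$ in Algorithm PBE. Consequently,*

(i) *every nested sequence is strictly nested;*

(ii) *for each $\tilde x\in\mathcal D$, some strictly nested sequence has intersection $\{\tilde x\}$.*

*Proof* By (5), $R_k^i\ge\epsilon_k-\tilde Ld^i$. Thus $\delta_k>\epsilon_k/\tilde L$ in case (a), while $\delta_k=d_k^{\max}$ in case (b). In view of (6), every iteration $k\ge1$ satisfies

$$\min\left\{d_k^{\max},\ \frac{\epsilon_0}{\tilde L},\ \frac{\tau(d_k^{\max})^2}{\tilde L}\right\}\le\delta_k. \tag{7}$$

Since $\delta_k\to0$ by Proposition 1, it follows that $d_k^{\max}\to0$.

Point (i) A nested sequence that is not strictly nested is eventually constant, with a positive diagonal. This is incompatible with $d_k^{\max}\to0$.

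Point (ii) Start from $\mathcal D$ and, whenever the current hyperinterval is subdivided, pass to a child containing $\tilde x$. The resulting sequence is strictly nested by point (i), and its diagonals tend to zero. □

For completeness we also derive the description of the signs of the scores in [6, Proposition 9], by essentially the computation given there. Differentiability in point (ii) is not written in that statement, but its proof uses it through [6, Proposition 6]. Example 2 below shows that it cannot be omitted.

**Proposition 5** *Let Property 1 hold in Algorithm PBE.*

(i) *Let $\bar x\in\mathcal D\setminus X^*$. For all large $k$, every $i\in I_k$ with $\bar x\in\mathcal D^i$ has $R_k^i>0$.*

(ii) *Let $x^*\in X^*$, with $l<x^*<u$ and $f$ differentiable at $x^*$. For all large $k$, every $i\in I_k$ with $x^*\in\mathcal D^i$ and $d^i\ge2\tau(d_k^{\max})^2/\tilde L$ has $R_k^i<0$.*

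*Proof* Point (i) Some hyperinterval contains a minimizer, so $\tilde f_k\le f^*+Ld_k^{\max}$. Also $f(x_k^i)\ge f(\bar x)-Ld_k^{\max}$. Hence

$$R_k^i\ge f(\bar x)-f^*-(2L+\tilde L)d_k^{\max},$$

which is positive for large $k$ by Proposition 4.

Point (ii) Take $r$ from Proposition 2 with $p=1$. For all large $k$ we have $d_k^{\max}\le r$ by Proposition 4, and $\epsilon_k\le\frac12\tilde Ld^i$ by (6). Since $\tilde f_k\ge f^*$, (3) gives

$$R_k^i\le f(x_k^i)-f^*-\tfrac12\tilde Ld^i<0. \qquad\square$$

## 4 Examples and conclusions

In both examples $n=1$ and $\tilde L=1/2$, the selected intervals are bisected, and the representatives are the midpoints.

*Example 1* For $p=1$, neither condition in Assumption A can be dropped from Proposition 3. Take $f(x)=|x|$ on $[0,1]$, where $f$ is smooth but the minimizer is on the boundary, or on $[-1,1]$, where the minimizer is interior but $f$ is not differentiable at it. For $k\ge1$ each interval lies on one side of the origin, so $f(x_k^i)\ge d^i/2$ and none of the scores (2) is negative. Hence $d_k^{\max}=\delta_k\to0$. As in the proof of Proposition 4, every point of $\mathcal D$ is then the limit of a strictly nested sequence.

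*Example 2* Point (ii) of Proposition 5 can fail without differentiability. Take $f(x)=\max\{|x|-1,0\}$ on $[-2,2]$ and $x^*=1$, and in case (b) select only largest intervals. An interval containing the origin has its midpoint in $[-1,1]$, so $\tilde f_k=0$ for all $k$. Every interval of the form $[1,1+d]$ therefore has score $\epsilon_k>0$, and is bisected only when $d=d_k^{\max}$. By Proposition 4, $[1,2]$ is generated at some iteration, at which $d_k^{\max}\le2$. From then on the partition contains an interval $[1,1+d]$ with $d\ge d_k^{\max}/2$. For large $k$ this interval meets the size condition of point (ii), yet its score is positive.

Table 1 compares the ingredients of the two analyses.

**Table 1** Ingredients of the proofs

| Task | In [6] | Here |
|---|---|---|
| Theory of the partitions | Characterization of strictly nested sequences, and a density theorem proved elsewhere | One count, giving $\delta_k\to0$ |
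| Behavior of $\theta$ near $x^*$ | Mean value theorem and continuity of $\nabla f$ | Lipschitz bound, or $\nabla f(x^*)=0$ |
| Known $f^*$ | Density theorem applied to a hypothetical infinite set of iterations, then a limit | Inequality (4) at one iteration, then a limit |
| Estimated $f^*$ | Contradiction through $\tilde f_k\to-\infty$, then the density theorem | Inequality (7) at one iteration, then a limit |

The two inequalities also explain why the same selection rule behaves so differently in the two settings. With the exact value $f^*$ and Assumption A, every sufficiently small hyperinterval containing $x^*$ has a negative score, so case (b) eventually ceases to occur. With the estimate $\tilde f_k-\epsilon_k$, a negative score requires a diagonal greater than $\epsilon_k/\tilde L$, so the selected hyperintervals can shrink only if the whole partition does.

## References

1. Csendes, T.: New subinterval selection criteria for interval global optimization. J. Glob. Optim. **19**, 307–327 (2001)
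2. Csendes, T., Ratz, D.: Subdivision direction selection in interval methods for global optimization. SIAM J. Numer. Anal. **34**, 922–938 (1997)
3. D'Agostino, D.: An efficient global optimization algorithm with adaptive estimates of the local Lipschitz constants. arXiv:2211.04129 (2022)
4. Horst, R., Tuy, H.: Global Optimization: Deterministic Approaches. Springer, Berlin (1990)
5. Jones, D.R., Perttunen, C.D., Stuckman, B.E.: Lipschitzian optimization without the Lipschitz constant. J. Optim. Theory Appl. **79**, 157–181 (1993)
6. Liuzzi, G., Lucidi, S., Piccialli, V.: A partition-based global optimization algorithm. J. Glob. Optim. **48**, 113–128 (2010)
7. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: Advances in Neural Information Processing Systems 24, pp. 783–791 (2011)
8. Pintér, J.D.: Global Optimization in Action. Kluwer, Dordrecht (1996)
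9. Sergeyev, Y.D.: On convergence of "divide the best" global optimization algorithms. Optimization **44**, 303–325 (1998)
10. Stripinis, L., Paulavičius, R.: Lipschitz-inspired HALRECT algorithm for derivative-free global optimization. arXiv:2205.03015 (2022)
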